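# Sampling Atom Types with Clamped Mirror-Langevin: A Sharp Threshold for the Simplex Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model specifies a Gibbs law and relies on its sampler to reach it. EBMol samples atom types with the entropic Mirror Langevin Algorithm, stabilized by raising all type probabilities to a floor $\epsilon$. We ask what this clamped chain samples, and determine the limit of its stationary law as the floor and the step size $h$ vanish at any relative speed. With $K$ atom types, the limit is the Gibbs law if and only if
$$\epsilon\gg h^{\frac{K+1}{K-1}}\,\log(1/h)^{-\frac{2K}{K-1}}.$$
Below this threshold the types become one-hot and uniformly random, whatever the energy, and the coordinates follow the type-averaged energy. At the threshold a random subset of the atoms collapses in this way, and we compute its law exactly. No convexity of the energy is required.

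## 1 Introduction

An energy $E$ on molecular configurations defines a Gibbs law proportional to $\exp(-E/\tau)$. Ranking, steering and conditioning are all interpreted through this law, while the generated molecules come from a discretized Markov chain. One expects the two to agree when the step size is small.

For atom types this expectation has not been justified. In EBMol, Griesbacher et al. [1] represent each type by a probability vector and update it by the Mirror Langevin Algorithm (MLA) [2] with the entropy as mirror potential. The noise in the $i$-th logit has variance proportional to $1/p_i$, so they replace $p_i$ by $\max(p_i,\epsilon)$ before every step. They tune $\epsilon$ empirically, citing numerical instability when it is too small and excess noise when it is too large.

In this work we ask *how small the floor may be in exact arithmetic, and what the chain samples when it is smaller*. Lowering the floor brings each step closer to plain MLA. We show that beyond an explicit point it also removes all influence of the energy on the types. The resulting vectors are nearly one-hot, so they resemble confident type assignments.

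We prove three things:

- Without a floor, the chain approaches the vertices of the simplex doubly exponentially fast, for every step size.
- With a floor, we give a necessary and sufficient condition for the stationary law to converge to the Gibbs law. It admits floors so low that the logit noise of a single step diverges polynomially in $1/h$.
- We identify the limit at and below the threshold, including all constants, for any number of interacting atoms.

## 2 Related work

**Mirror Langevin sampling.** Zhang et al. [2] analyzed MLA under a self-concordance-like condition, and Li et al. [3] proved vanishing bias under a condition of the same kind. The entropy violates it [2, Table 1]. The closest earlier observation is that the self-concordance constant is finite on the clamped simplex [1]. That constant diverges as $\epsilon\to0$, and the clamp changes the chain, so this does not give consistency. Other guarantees concern different algorithms, which use additive dual noise [4], exact mirror Brownian motion [5, 6] or a Metropolis filter [7]. Wang, Wang and Zhu [8] prove iteration lower bounds for MLA and give examples whose iterates have infinite second moments. To our knowledge, no earlier result identifies the small-step stationary law of entropic MLA on the simplex.

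**Unstable and truncated Euler schemes.** Euler schemes for ergodic diffusions can be transient [9], and can grow doubly exponentially on rare events [10]. Proposition 1 is an instance of this known mechanism. Truncation and taming restore convergence [11, 12, 13] under sufficient conditions that keep single steps small, which here would mean $\epsilon\gg h$. Our threshold is polynomially lower and is also necessary.

**Diffusions on the simplex.** The continuous limit of the type update is a Wright–Fisher diffusion [14]. Baker et al. [15] documented large discretization errors near the boundary for related samplers. Our proofs use two classical ideas: logarithmic cutoffs for recurrent diffusions [16], and the balance of stationary fluxes between metastable sets [17].

## 3 Method

### 3.1 Problem formulation

A state is $x=(c,p^1,\dots,p^N)$, where $c\in\mathbb R^d$ and each $p^a$ lies in the simplex $\Delta$ of probability vectors on $K\ge2$ types. For centered molecules $d=3N-3$. We also allow $d=0$.

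Consider Algorithm 2 of [1] with step size $\eta$, temperature $\tau$, and a common noise scale $\sigma$ for coordinates and types, as used there for QM9. With $h=\eta\tau\sigma^2$ and $V=E/(\tau\sigma^2)$, one step reads
$$
\begin{aligned}
c'&=c-h\nabla_cV(x)+\sqrt{2h}\,\xi^c,\qquad \tilde p^a_i=\max(p^a_i,\epsilon),\\
y^a_i&=\log\tilde p^a_i-h\,\partial_{p^a_i}V(x)+\sqrt{2h/\tilde p^a_i}\;\xi^a_i,\qquad (p^a)'=\operatorname{softmax}(y^a),
\end{aligned}\tag{1}
$$
with independent standard Gaussian noise. For $0<\epsilon\le1/K$ and small $h$, the chain has a unique stationary law $\mu_h$. The intended law is $\gamma\propto e^{-V}$.

### 3.2 Collapsed atoms

For $A\subset[N]=\{1,\dots,N\}$, let $V_A$ be the average of $V$ over all $K^{|A|}$ placements of the atoms in $A$ at vertices of $\Delta$. We define a law $\gamma_A$ as follows. The vectors $p^a$, $a\in A$, are independent uniform vertices, and we call these atoms *collapsed*. Independently of them, the remaining variables have density proportional to $e^{-V_A}$. In particular, $\gamma_\emptyset=\gamma$.

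For $a\notin A$, let
$$m_a(A)=\sum_{i=1}^K\big(\text{density of }p^a_i\text{ at }0\text{ under }\gamma_A\big)>0 .$$
Writing $L=\log(1/h)$ and $\Phi$ for the standard normal distribution function, set
$$\epsilon_c=h^{\frac{K+1}{K-1}}L^{-\frac{2K}{K-1}},\qquad \kappa_h=(\epsilon/\epsilon_c)^{\frac{K-1}2},$$
$$\nu_K=\frac{2\sqrt2\,K}{(4\pi)^{K/2}}\int_0^\infty\Big[\big(\Phi(t)+\tfrac12e^{-t^2/2}\big)^{K-1}-\Phi(t)^{K-1}\Big]dt .$$
For $0\le\kappa<\infty$, let $w^\kappa$ be the unique stationary law of the jump process on subsets of $[N]$ with transitions
$$A\to A\cup\{a\}\ \text{ at rate } m_a(A)\quad(a\notin A),\qquad A\to A\setminus\{a\}\ \text{ at rate }\nu_K\kappa\quad(a\in A).\tag{2}$$
Thus $w^0$ is the point mass at $[N]$. Let $w^\infty$ be the point mass at $\emptyset$.

### 3.3 Analysis

Appendix A contains the precise assumptions, statements and proofs. We begin with the reason a floor is needed.

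**Proposition 1 (No floor, informal).** *For $\epsilon=0$ and any $h>0$, every atom almost surely approaches the set of vertices doubly exponentially fast.*

The main result covers every vanishing floor.

**Theorem 1 (Sharp threshold, informal).** *Let $V$ be smooth and confining. If $h,\epsilon\to0$ and $\kappa_h\to\kappa\in[0,\infty]$, then $\mu_h\to\sum_Aw^\kappa(A)\,\gamma_A$. In particular:*

1. *If $\epsilon\gg\epsilon_c$, the limit is the Gibbs law.*
2. *If $\epsilon\ll\epsilon_c$, every atom is collapsed.*
3. *If $\epsilon\asymp\epsilon_c$, every subset of atoms is the collapsed set with positive probability.*

### 3.4 Origin of the threshold

The following heuristic guides the proof. The diffusion never hits the boundary, but it reaches $p_i\approx h$ about once every $L/h$ steps. There the logit noise is of order one and grows with every downward move, so the chain is soon thrown to a vertex.

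At a vertex, $K-1$ logits receive noise of size $s=\sqrt{2h/\epsilon}$, and the chain jumps between vertices regardless of the energy. To return to the interior, all logits must come within $O(L)$ of one another. This happens at rate about $(L/s)^{K-1}$ per step. Equating this rate with $h/L$ gives $\epsilon_c$. The constant $\nu_K$ also counts near-ties that are assembled over several steps.

## 4 Examples

**Number of types.** The threshold rises with $K$, in agreement with the remark in [1] that smaller type vocabularies permit lower floors.

| $K$ | 2 | 3 | 5 (QM9) | 15 (GEOM-Drugs) |
|---|---|---|---|---|
| $\epsilon_c$ | $h^3L^{-4}$ | $h^2L^{-3}$ | $h^{3/2}L^{-5/2}$ | $h^{8/7}L^{-15/7}$ |

**A single binary type.** Let $N=1$, $d=0$, $K=2$ and $V=\lambda p_1$. Then $\nu_2=1/(2\sqrt\pi)$ and $m_1(\emptyset)=\lambda\coth(\lambda/2)$. The limiting probability of collapse is
$$\frac{\lambda\coth(\lambda/2)}{\lambda\coth(\lambda/2)+\kappa/(2\sqrt\pi)},\qquad \kappa=\lim\sqrt\epsilon\,h^{-3/2}L^2 .$$
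For $0<\kappa<\infty$ this increases to one as $|\lambda|\to\infty$. The more strongly the energy prefers a type, the more of its time the sampler spends ignoring the preference.

## 5 Conclusion and limitations

**Contributions.** Clamped entropic MLA is consistent exactly when $\epsilon_c\ll\epsilon\ll1$. For example, $\epsilon=h$ is consistent for every $K$. For lower floors, the limit is an explicit mixture of Gibbs laws of partially type-averaged energies.

**Limitations.** The theorem gives weak limits for fixed $K$, $N$ and $V$. It gives no rate, and the error terms in the proof decay very slowly. It therefore does not decide whether collapse occurs at the step sizes used in [1]. We do not treat unequal noise scales or tempering swaps.

**Outlook.** A non-asymptotic bound would identify the best floor within the consistent range. Since $h$ is proportional to the temperature, it would also indicate how the floor should vary along a tempering ladder.

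## A Proofs

We write $P$ for the transition operator of (1) and $x_n$ for the chain. Constants $C$ depend only on $K,N,d,V$. Except in Lemma 2 and Proposition 1, $h$ is small, and $o(1)$ refers to $h\to0$ uniformly in the state.

Most estimates concern one atom, whose index we drop. For this atom put
$$g=\nabla_pV,\qquad u_i=\log p_i,\qquad \sigma_i=\sqrt{2h/\tilde p_i},\qquad S=\max_i\sigma_i,$$
and let $p_{(2)}$ be the second largest entry of $p$. Fix a smooth convex function $\chi$ with $\chi(t)=\max(t,0)$ for $|t|\ge1$.

**Assumption 1.** *$V$ is $C^\infty$ on a neighborhood of $\mathbb R^d\times\Delta^N$, and for some $B$,*
$$|\nabla_pV|\le B,\qquad|\nabla_cV|\le B(1+|c|),\qquad c\cdot\nabla_cV\ge|c|^2/B-B .$$

**Remark 1.** Each $V_A$ inherits the assumption. It gives $P|c|^2\le(1-h/B)|c|^2+Ch$. For $\epsilon>0$ the chain is Feller and has a positive transition density on the interior. Hence $\mu_h$ exists, is unique, and satisfies $\int|c|^2d\mu_h\le C$. In particular, the family $(\mu_h)$ is tight.

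### A.1 The limiting diffusion

Let $f$ be a function of $u$ with partial derivatives $f_i,f_{ij}$, and let $\hat f(y)=f(\log\operatorname{softmax}y)$. With $p=\operatorname{softmax}y$,
$$\partial_i\hat f=f_i-p_i\sum_jf_j,\qquad \partial_i^2\hat f=f_{ii}-2p_i\sum_jf_{ij}+p_i^2\sum_{j,l}f_{jl}-p_i(1-p_i)\sum_jf_j.\tag{3}$$
For bounded smooth $f$ and $h,\epsilon\to0$, Taylor expansion gives
$$h^{-1}(Pf-f)\to\mathcal Lf=\Delta_cf-\nabla_cV\cdot\nabla_cf+\sum_a\mathcal L^af,$$
where
$$\mathcal L^af=\sum_{i,j}\Big(\frac{\delta_{ij}}{p_i}-1\Big)f_{ij}-\sum_i(K-1+g_i-p\cdot g)f_i.\tag{4}$$
The convergence is uniform while the variables on which $f$ depends stay in a compact subset of the interior.

In the coordinates $p_1,\dots,p_{K-1}$ we have $\mathcal L^af=e^V\operatorname{div}\big(e^{-V}(\operatorname{diag}p-pp^\top)\nabla f\big)$. So $\mathcal L$ is elliptic in the interior and symmetric with respect to $\gamma$. We denote its carré du champ by $\Gamma$.

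The function $\omega_a=-\mathcal L\sum_iu^a_i=K(K-1)+\sum_i(1-Kp_i)g_i$ is bounded and affine in $V$. The field $(\operatorname{diag}p-pp^\top)\nabla\log p_i=e_i-p$ is tangent to the faces $p_j=0$, $j\ne i$, and has $i$-th component $1$ on the face $p_i=0$. The divergence theorem therefore gives
$$\int\omega_a\,d\gamma_A=m_a(A),\qquad a\notin A.\tag{5}$$

**Lemma 1.** *Let $\mu$ be a finite measure on the interior of $\mathbb R^d\times\Delta^N$ with $\int\mathcal Lf\,d\mu\le0$ for all $0\le f\in C_c^\infty$. Then $\mu$ is a multiple of $\gamma$.*

*Proof.* Take $\zeta\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ on the unit ball, and put
$$f_n=\zeta(c/n)\prod_{a,i}\frac{\chi(u^a_i+n)}{n}.$$
These functions are compactly supported in the interior and tend to $1$ pointwise. By (4) and the convexity of $\chi$,
$$\mathcal Lf_n\ge-C/n-C\,1_{\{|c|\ge n\}},\qquad\Gamma(f_n)\le Cn^{-2}\Big(1+\sum_{a,i}\frac{1_{\{u_i^a\ge-n-1\}}}{p^a_i}\Big).$$
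The $p$-marginal of $\gamma$ has bounded density, so $\int\Gamma(f_n)\,d\gamma\le C/n$.

The functional $f\mapsto-\int\mathcal Lf\,d\mu$ is a positive distribution, hence a Radon measure. Its value at $f_n$ tends to $0$, so it vanishes by Fatou's lemma. By elliptic regularity, $\mu=\psi\gamma$ with $\psi\ge0$ smooth and $\mathcal L\psi=0$. Multiply this equation by $f_n^2/(1+\psi)$, integrate by parts and apply Cauchy–Schwarz. This gives
$$\int f_n^2\,\Gamma(\log(1+\psi))\,d\gamma\le4\int\Gamma(f_n)\,d\gamma\to0,$$
so $\psi$ is constant. ∎

### A.2 The chain without a floor

**Lemma 2.** *Let $h>0$, $\epsilon\ge0$ and $t>0$.*

1. *If $I''\subsetneq I'\subset[K]$, the logits $y_i$, $i\in I'$, lie within $t$ of one another with probability at most $\prod_{i\in I''}t/\sigma_i$.*
2. *If $\max(p_{(2)},\epsilon)\le e^{-t}$, then $\mathbb P(p'_{(2)}>e^{-2t})\le K^2h^{-1/2}\,te^{-t/2}$.*

*Proof.* For part 1, condition on one logit with index in $I'\setminus I''$, and use independence and the bound $1/(\sqrt{2\pi}\sigma_i)$ on the density of $y_i$. For part 2, the event forces two logits to lie within $2t$ of each other. Every pair of types contains one with $\sigma_i\ge\sqrt{2h}\,e^{t/2}$, so part 1 and a union bound apply. ∎

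**Proposition 1 (No floor).** *Under Assumption 1, let $\epsilon=0$ and $h>0$, and start in the interior. For every atom there is almost surely an $n_0$ such that $p_{(2)}\le\exp(-2^{n-n_0})$ at all times $n\ge n_0$. In particular, the chain has no stationary law on the interior.*

*Proof.* Choose $t_0\ge1$ so that the bounds of Lemma 2(2) at $t=2^mt_0$, $m\ge0$, sum to at most $1/2$. If $\xi_i\ge R$ and $\xi_j\le0$ for all $j\ne i$, then
$$y_i-y_j\ge\log p_i+R\sqrt{2h/p_i}-2Bh .$$
For large $R$ this exceeds $t_0$, uniformly in $p_i\in(0,1]$. So from every state, with probability bounded below, $p_{(2)}\le\exp(-2^mt_0)$ holds $m+1$ steps later for all $m\ge0$. Lévy's zero–one law gives the claim. ∎

### A.3 A Lyapunov function

From now on $0<\epsilon\le1/K$. Let $Y(p)=(\prod_ip_i)^{1/K}$.

**Lemma 3.**

1. *At every state, $PY-Y\ge h\big(C^{-1}\tilde p_{\min}^{-1/K}-Ce^{S^2}\big)$.*
2. *There is a constant $S_0$ such that $PY-Y\ge C^{-1}h^{1-1/(2K)}$ whenever $\epsilon\ge h^{1+1/(2K)}$ and $S\ge S_0$.*

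*Proof.* Let $\hat p=\tilde p/\sum_i\tilde p_i$. Raising entries that lie below the arithmetic mean increases the ratio of geometric to arithmetic mean, so $Y(\hat p)\ge Y(p)$. Also $Y(\hat p)\ge C^{-1}\tilde p_{\min}^{1-1/K}$, and
$$Y(p')\ge e^{-Ch}\,Y(\hat p)\,\frac{\exp(\sum_i\sigma_i\xi_i/K)}{\sum_i\hat p_ie^{\sigma_i\xi_i}}.\tag{6}$$

*Part 1.* Absorb the numerator of (6) into the Gaussian density. This shifts $\xi_i$ by $\sigma_i/K$ and produces the factor $\exp(\sum_i\sigma_i^2/(2K^2))$. After the shift, the denominator has mean at most $\sum_i\hat p_ie^{\sigma_i^2}\le1+2Khe^{S^2}$. Jensen's inequality gives
$$PY\ge Y(\hat p)\exp\big(S^2/(2K^2)-Che^{S^2}\big).$$
Now use $e^t\ge1+t$ and $S^2=2h/\tilde p_{\min}$.

*Part 2.* Here $S\le\sqrt2\,h^{-1/(4K)}$. Take $S_0\ge2$ and restrict (6) to the following event.

- If $\sigma_i<S_0$, require $|\sigma_i\xi_i|\le1$. This has probability at least $1/(CS_0)$.
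- If $\sigma_i\ge S_0$, require $\sigma_i\xi_i\in[t_i-1,t_i]$, where $t_i=\min(\sigma_i,L)$. This has probability at least $1/(C\sigma_i)$.

Types of the second kind have $\hat p_i\le h$, so the denominator is at most $eK$. Each of them contributes a factor $e^{t_i/K}/(C\sigma_i)$. This is at least $e^{S_0/(2K)}$ for large $S_0$ and small $h$, both when $t_i=\sigma_i$ and when $t_i=L$. There is at least one such type, so
$$PY\ge C^{-1}S_0^{-K}e^{S_0/(2K)}\,Y(\hat p)\ge2Y(\hat p)$$
for large $S_0$. Finally, $Y(\hat p)\ge C^{-1}\epsilon^{1-1/K}\ge C^{-1}h^{1-1/(2K)}$. ∎

### A.4 Low floors

Throughout this subsection $\epsilon\le h^{1+1/(2K)}$. Put
$$\bar\epsilon=\max(\epsilon,h^4),\qquad s=\sqrt{2h/\bar\epsilon},\qquad\rho=L/s,\qquad\alpha=\tfrac12\log\log L .$$
Then $h^2\le\rho\le Lh^{1/(4K)}$.

Call type $i$ *live* if $p_i>\bar\epsilon$, and *dead* otherwise. Dead types have $\sigma_i\ge s$. Let $I(p)$ be the set of live types, $k(p)=|I(p)|$, and $r(p)=\log(p_{\max}/p_{\min})-L$. We partition the states into a good, a middle and a dead region:
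$$G=\{r\le\alpha\},\qquad M=\{r>\alpha,\ k=K\},\qquad D=\{k<K\}.$$
We also need the subsets
$$W=\{k=1\}\subset D,\qquad Z=\{|r-2\log L|\le\alpha\}\subset M .$$
Off $D$ the clamp is inactive and $2e^r\le S^2\le2Ke^r$. On $G$ this gives $S^2\le2K\sqrt{\log L}$. Since $S^2\le2$ when $p_{\min}\ge h$, we obtain
$$e^{S^2}\le L^{o(1)}\quad\text{and}\quad e^{S^2}\le Cp_{\min}^{-1/(2K)}\qquad\text{on }G.\tag{7}$$

Our test function is
$$F=\prod_{i=1}^K\frac{\chi(u_i+L+L^{2/3})}{L},\qquad\dot F=PF-F .$$
It is bounded, vanishes on $D$, and is $O(L^{-1/3})$ off $G$. It equals $1+o(1)$ where $p_{\min}\ge1/(2L)$. Its first and second derivatives in $u$ are $O(1/L)$.

**Lemma 4.**

1. *On $G$ we have $|\dot F|\le C(h/L)e^{S^2}$. For fixed $\delta>0$, $(L/h)\dot F\to-\omega$ uniformly on $\{p_{\min}\ge\delta\}$.*
2. *On $M\setminus Z$ we have $\dot F=o(1)$.*
3. *From $M$, the chain enters $D$ within three steps with probability at least $1/C$.*
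4. *On $M$ we have $P(x,Z)=o(1)$. On $G$ we have $P(x,Z)\le o(1)P(x,G^c)$.*

*Proof. Part 1.* Removing the drift changes $PF$ by $O(h/L)$. Put $y^t_i=u_i+\sqrt t\,\sigma_i\xi_i$. The heat equation and (3) give
$$|\dot F|\le\frac{Ch}L+\sum_i\sigma_i^2\int_0^1\mathbb E\Big[|F_{ii}|+\frac CL\operatorname{softmax}_i(y^t)\Big]dt,$$
with $F_{ii}$ evaluated at $\log\operatorname{softmax}y^t$. Comparison with the logit of the largest entry of $p$ gives $\mathbb E\operatorname{softmax}_i(y^t)\le Kp_ie^{S^2}$, and $\sigma_i^2p_i=2h$. Moreover, $F_{ii}\neq0$ requires $\max_j|\xi_j|\ge L^{2/3}/(3S)$, which has probability at most $h^2$. This proves the bound.

The limit follows by Taylor expansion, because $L\big(F-(1+L^{-1/3})^K\big)\to\sum_iu_i$ in $C^3$ on compact subsets of the interior, and steps of order one from such a set have probability $O(e^{-1/(C_\delta h)})$.

*Part 2.* Let $i$ and $j$ index the smallest and largest entries of $p$. Then $u'_i+L\le y_i-y_j+L$, which is Gaussian with negative mean and variance at most $2S^2$. Hence $PF\le C(L^{-1/3}+S/L)$.

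On the other hand, $F(p')>0$ forces all logits to lie within $2L$ of one another, so $PF\le CL/S$ by Lemma 2. On $M\setminus Z$ we have $\min(S/L,L/S)\le Ce^{-\alpha/2}\to0$.

*Part 3.* With the same $i,j$, the difference $y_j-y_i$ has mean at least $L+r-1$ and standard deviation at least $e^{r/2}$. So $r'\ge e^{r/2}>r$ with probability at least $1-\Phi(1)$. The first three iterates of $r\mapsto e^{r/2}$ from $\alpha$ are at least $(\log L)^{1/4}$, $(\log L)^2$ and $3L$. Finally, $r\ge3L$ implies $p_{\min}\le h^4$.

*Part 4.* Landing in $Z$ requires $|y_j-y_i-L-2\log L|\le\alpha$ for some pair $i,j$.

Start in $M$. If $\max(\sigma_i,\sigma_j)\ge e^{\alpha/2}$, this event has probability at most $C\alpha e^{-\alpha/2}$. Otherwise $y_j-y_i$ has mean at most $L+\alpha$ and variance at most $2\sqrt{\log L}$, so the probability is again $o(1)$.

Start in $G$. Every $y_j-y_i$ has mean at most $\ell=L+\alpha+1$ and variance $v\le C\sqrt{\log L}$. Gaussian tails therefore satisfy
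$$\mathbb P(y_j-y_i\ge\ell+t)\le e^{-t^2/(2v)}\,\mathbb P(y_j-y_i\ge\ell)\le e^{-t^2/(2v)}P(x,G^c).$$
Take $t=2\log L-2\alpha-1$. ∎

We next compute the rate of escape from a vertex. Write $p(n)$ for the type vector at time $n$, and let $\theta=\min\{n\ge1:k(p(n))\in\{1,K\}\}$.

**Lemma 5.** *The following statements hold uniformly when $g$ is replaced by any adapted sequence bounded by $B$.*

1. *From $p\in D$, we have $\mathbb P(p'\in W)\ge1/C$ and $\mathbb P(p(\theta)\notin D)\le C\rho^{K-k(p)}$.*
2. *If $\epsilon\ge h^4$, then from $p\in W$,*
$$\mathbb P(p(\theta)\in Z)=o(\rho^{K-1}),\qquad\mathbb EF(p(\theta))=\big(2^{(K-1)/2}\nu_K+o(1)\big)\rho^{K-1}.$$

*Proof. Part 1.* A dead type $i$ has $\tilde p_i\le h^{1+1/(2K)}$, so $\sigma_i\ge\tilde p_i^{-1/(4K+2)}\ge3\log(1/\tilde p_i)$. If $\xi_i\ge1$ and all other $\xi_j\le0$, then $y_i-y_j\ge\log(1/\bar\epsilon)$ for all $j\ne i$, so $p'\in W$.

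The logits of the types that are live in $p'$ lie within $4L$ of one another. By Lemma 2,
$$\mathbb P(I(p')=I')\le\prod_{i\in I''}\frac{4L}{\sigma_i}\qquad\text{for all }I''\subsetneq I',\tag{8}$$
and each type that is dead in $p$ contributes at most $4\rho$. A step from $k$ to $l>k$ live types thus has probability at most $C\rho^{l-k}$.

For $2\le k<K$, let $q_k$ be the supremum of $\mathbb P(p(\theta)\notin D)$ over drifts and over states with between $2$ and $k$ live types. Put $q_K=1$. Conditioning on the first step gives
$$q_k\le(1-1/C)q_k+C\sum_{l>k}\rho^{l-k}q_l .$$
Downward induction yields $q_k\le C\rho^{K-k}$. One further conditioning covers $k=1$.

*Part 2.* Now $\bar\epsilon=\epsilon$. Let $\varphi$ be the standard normal density and $\varphi_0=\varphi(0)$. The *profile* of $p$ is $z(p)=(u_i/L)_{i\in I(p)}$, taken modulo constants. Write $\operatorname{osc}z=\max z-\min z$. We integrate over profiles in the coordinates $z_i-z_j$, and the choice of the reference index $j$ does not affect the measure.

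Let $f$ be $F$ or $1_Z$, and correspondingly let $f_{[K]}(z)$ be $\prod_i(1+z_i-\max z)_+$ or $0$. Let $f_I$ be the integral of $f_{[K]}$ over the coordinates outside $I$. It vanishes when $\operatorname{osc}z\ge1$. Define
$$U(p)=\rho^{k(p)-K}\,\mathbb Ef(p(\theta))\ \text{ on }D,\qquad U=f\ \text{ off }D,$$
suppressing the dependence on the drift. By part 1, $U\le C$. On $D$,
$$U(p)=\sum_{|I'|\ge2}\rho^{k(p)-|I'|}\,\mathbb E[U(p');\,I(p')=I'].\tag{9}$$

*Claim.* Let $|I|=k\ge2$. Along any sequence of drifts and states with $h\to0$, $I(p)=I$ and $z(p)\to z$, where $\operatorname{osc}z\ne1$, we have
$$U(p)\to(2\varphi_0)^{K-k}f_I(z).$$

For $k=K$ this follows from the definitions of $F$ and $Z$. We proceed by downward induction, writing $l=|I'|$.

Terms of (9) with $I'\not\supset I$ are $O(\rho)$. This is clear if $l<k$. Otherwise $I'$ contains at least $l-k+1$ dead types, and (8) applies because $l-k+1<l$.

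If $\operatorname{osc}z>1$, some live type $i$ has $\sigma_i\ge h^{-\delta}$ for a fixed $\delta>0$. For $I'\supset I$, apply (8) with $I''=(I'\setminus I)\cup\{i\}$. These terms are $O(Lh^\delta)$, so $U(p)\to0$, as claimed.

Suppose $\operatorname{osc}z<1$. The live types then have $\sigma_i\to0$. We may restrict to the event that $|y_i-u_i|\le1$ for all $i\in I$. The error in (9) is $o(1)$, because the factors $4\rho$ in (8) remain valid conditionally on the live logits. Each dead logit equals $\log\epsilon+O(h)+s\xi_j$, and has the following properties.

- The density of $y_j/L$ is at most $\rho\varphi_0$, and equals $\rho(\varphi_0+o(1))$ on bounded sets.
- With probability $\frac12+o(1)$ we have $y_j\le-5L$, and then $j$ stays dead.
- If $y_j>1$, then $j$ cannot stay dead while $I$ stays live. The range $-5L<y_j\le1$ has probability $o(1)$.

Fix $I'\supsetneq I$, and let $z'$ collect the values $y_j/L$ for $j\in I'\setminus I$. Only a bounded set of $z'$ contributes, and the set where the combined profile has oscillation exactly $1$ is null. If the oscillation is below $1$ and the remaining logits are at most $-5L$, then $I(p')=I'$. If it is above $1$, the contribution vanishes by induction. By the induction hypothesis and bounded convergence, the term for $I'$ tends to
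$$\varphi_0^{\,l-k}\,2^{-(K-l)}(2\varphi_0)^{K-l}f_I(z)=\varphi_0^{K-k}f_I(z).\tag{10}$$

There are $2^{K-k}-1$ such terms. The event $I(p')=I$ has probability $2^{k-K}+o(1)$ and changes the profile by $o(1)$. So the supremum $\overline U$ of $\limsup U(p)$ over all sequences in the claim satisfies
$$\overline U\le2^{k-K}\overline U+(2^{K-k}-1)\varphi_0^{K-k}f_I(z).$$
The infimum of $\liminf U(p)$ satisfies the reverse inequality. This proves the claim.

Now start in $W$ with live type $1$, so that $y_1=o(1)$ in probability. Put $\bar f=\int f_{[K]}$. As in (10), each of the $2^{K-1}-1$ sets $I'\ni1$ in (9) contributes $\varphi_0^{K-1}\bar f$ in the limit.

If $1\notin I'$, pick $j\in I'$ and condition on $\xi_j=t$. Only $t>0$ contributes, since type $1$ must die. For the other $i\in I'$, the density of $(y_i-y_j)/L$ is $\rho(\varphi(t)+o(1))$ on bounded sets. Each of the $K-1-l$ remaining dead types falls far below $y_j$ with probability $\Phi(t)+o(1)$. By dominated convergence, the term tends to
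$$(2\varphi_0)^{K-l}\,\bar f\int_0^\infty\varphi^l\,\Phi^{K-1-l}\,dt .$$
There are $\binom{K-1}l$ such sets for each $l\ge2$. The same formulas at $l=1$ give the total $(2^{K-1}-1)\varphi_0^{K-1}\bar f$, which equals the contribution of the sets containing $1$. Summing over $1\le l\le K-1$,
$$U(p)\to(2\varphi_0)^K\,\bar f\int_0^\infty\Big[\big(\Phi(t)+\tfrac12e^{-t^2/2}\big)^{K-1}-\Phi(t)^{K-1}\Big]dt .$$
For $f=1_Z$ we have $\bar f=0$. For $f=F$, splitting according to the largest coordinate gives $\bar f=K2^{1-K}$, and the limit is $2^{(K-1)/2}\nu_K$. ∎

We now pass to stationarity. For a set $O$, let $J_O=\int_OP(x,O^c)\,d\mu_h$ be the flux out of $O$. It equals the flux into $O$. Put $\beta=\rho^{K-1}\mu_h(W)$, and note that
$$\rho^{K-1}=2^{-(K-1)/2}\,\kappa_h\,h/L\qquad\text{if }\epsilon\ge h^4.\tag{11}$$
Subscripts $a,b$ on $F$ and on the regions indicate the atom.

**Lemma 6.**

1. *We have $\beta+\mu_h(M)+J_G+\int|\dot F|\,d\mu_h\le Ch/L$. Also $\mu_h(D\setminus W)\le C\rho$ and $\int_Gp_{\min}^{-1/K}d\mu_h\le C$.*
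2. *We have $\mu_h(Z)+\int_M|\dot F|\,d\mu_h=o(h/L)$.*
3. *If $\kappa_h\to\kappa<\infty$ and $H$ is a product of the functions $F_b$ of some of the other atoms, then*
$$\frac Lh\int_DH\dot F\,d\mu_h=\nu_K\kappa\int_WH\,d\mu_h+o(1).$$

*Proof.* Let $H$ and $f$ be bounded, with $f=0$ on $D$. Decompose the two-sided stationary chain according to its last visit to $W\cup D^c$ at a time $\le0$. This gives
$$\int_DH\,Pf\,d\mu_h=\int_W\mathbb E_x[H(x_{\theta-1})f(x_\theta)]\,d\mu_h+O(\rho J_D).\tag{12}$$
The error accounts for excursions that enter $D\setminus W$ from $D^c$ and leave $D$ before visiting $W$. It is bounded by Lemma 5(1).

*Parts 1 and 2.* Taking $H=1$ and $f=1_{D^c}$ gives $J_D\le C\beta+C\rho J_D$, hence $J_D\le C\beta$. Lemma 4(3) gives $\mu_h(M)\le CJ_D$. A step out of $G$ lands in $M$ or enters $D$, so $J_G\le\mu_h(M)+J_D$. Therefore
$$\mu_h(M)+J_G+\int_{G^c}|\dot F|\,d\mu_h\le C\beta.\tag{13}$$
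Lemma 5(1) and (8) also give $\mu_h(D\setminus W)\le CJ_W\le C\rho$.

If $\epsilon<h^4$, then $\beta\le\rho\le Lh^{3/2}=o(h/L)$.

If $\epsilon\ge h^4$, split $\mu_h(Z)=\int P(x,Z)\,d\mu_h$ over $G$, $M$ and $D$. Lemma 4(4), Lemma 5(2), (12) and (13) give $\mu_h(Z)=o(\beta)$. Lemma 4(2) then gives $\int_M|\dot F|\,d\mu_h=o(\beta)$. By (12) and Lemma 5(2), $\int_D\dot F\,d\mu_h\ge\beta/C$. Since $\int\dot F\,d\mu_h=0$,
$$\beta\le C\int_G|\dot F|\,d\mu_h\le\frac{Ch}L\int_Ge^{S^2}d\mu_h.\tag{14}$$

In both cases, (7) and (13) now give $J_G\le Ch$. Stationarity applied to $Y1_G$ gives $\int_G(PY-Y)\,d\mu_h\le J_G$. By Lemma 3(1) and (7), it follows that $\int_Gp_{\min}^{-1/K}d\mu_h\le C$, and hence $\int_Ge^{S^2}d\mu_h\le C$. Inserting this in Lemma 4(1) and (14), and using (13), proves parts 1 and 2.

*Part 3.* Along any subsequence with $\epsilon<h^4$ we have $\kappa=0$ and $\beta=o(h/L)$, so (13) suffices. Assume $\epsilon\ge h^4$.

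By part 1, outside a set of $\mu_h$-measure $o(1)$, each other atom lies in its own set $W_b$ or has $p^b_{\min}\ge1/L$. By Lemma 5(1), the exceptional set contributes $o(\rho^{K-1})$ to (12). Fix a non-exceptional $x\in W$.

Let $\mathcal E$ be the event that, during the first $L^2$ steps, the noise of every other atom satisfies $\sqrt\rho\le|\xi_i^b|\le L$ and $|\xi^b_i-\xi^b_j|\ge\sqrt\rho$ for $i\ne j$. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the following hold during these steps.

- An atom in $W_b$ stays there, because its logits differ pairwise by at least $s\sqrt\rho-5L\ge4L$.
- An atom with $p^b_{\min}\ge1/L$ keeps $p^b_{\min}\ge1/(2L)$, because $u^b$ moves by $O(L^{3/2}\sqrt h)$ per step.

Thus $H(x_{\theta-1})=H(x)+o(1)$ on $\mathcal E\cap\{\theta\le L^2\}$.

Conditionally on all noise other than that of our atom, its drift is still adapted and bounded. Hence Lemma 5(1) gives $\mathbb E_x[F(x_\theta);\mathcal E^c]=o(\rho^{K-1})$. It also gives $\mathbb P(\theta>L^2)\le Ce^{-L^2/C}=o(\rho^{K-1})$. The statement now follows from (11), (12) and Lemma 5(2). ∎

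### A.5 The limit of the stationary law

**Theorem 1 (Sharp threshold).** *Under Assumption 1, let $h\to0$ and $\epsilon=\epsilon(h)\in(0,1/K]$.*

1. *If $\epsilon\to0$ and $\kappa_h\to\kappa\in[0,\infty]$, then $\mu_h$ converges weakly to $\sum_{A\subset[N]}w^\kappa(A)\,\gamma_A$.*
2. *$\mu_h$ converges weakly to $\gamma$ if and only if $\epsilon\to0$ and $\epsilon/\epsilon_c\to\infty$.*

*Proof. Part 1.* By tightness, it suffices to identify an arbitrary subsequential limit $\mu$. We may assume that $\epsilon\ge h^{1+1/(2K)}$ along the whole subsequence, or that the reverse inequality holds along it.

We use the following observation. Let $f\ge0$ be smooth and compactly supported in the interior, as a function of $c$ and some of the atoms. Then
$$h^{-1}(Pf-f)\ge\mathcal Lf-o(1)\qquad\text{at every state.}\tag{15}$$
On a compact neighborhood of the support, this is the convergence in A.1. Elsewhere $Pf-f\ge0=\mathcal Lf$.

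*High floors.* If $\epsilon\ge h^{1+1/(2K)}$, then $\kappa=\infty$. Integrating Lemma 3 against $\mu_h$ gives, for every atom,
$$\int\min\big(\tilde p_{\min}^{-1/K},\,h^{-1/(2K)}\big)\,d\mu_h\le C .$$
Since $\epsilon\to0$, the limit $\mu$ is carried by the interior. By (15) and Lemma 1, $\mu=\gamma$. The remaining four steps treat low floors.

*Support.* By Lemma 6(1), each atom is $\mu$-almost surely in the interior or at a vertex. Let $\Omega_A$ be the set where the atoms in $A$ are at vertices and the others are interior. Put $w(A)=\mu(\Omega_A)$.

Take a continuous cutoff in $p^a$ that equals $0$ for $p^a_{\min}\le\delta$ and $1$ for $p^a_{\min}\ge2\delta$. By Lemma 6(1), each of $F_a$, $1_{G_a}$ and $1-1_{W_a}$ is within $C\delta^{1/K}+o(1)$ of this cutoff in $L^1(\mu_h)$. When passing to the limit against bounded continuous functions, we may therefore replace each of them by the indicator that atom $a$ is interior.

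*Types of collapsed atoms.* Let $W_0=\{p_{(2)}\le\epsilon\}\subset W$. The two sets agree if $\epsilon\ge h^4$. Otherwise, apply Lemma 2(2) with $t=4L,8L,16L,\dots$ until $e^{-t}\le\epsilon$. The failure probabilities sum to $o(1)$. So from $W$ the chain lies in $W_0$ after a deterministic number of steps, with probability $1-o(1)$. By stationarity, $\mu_h(W\setminus W_0)\to0$.

On $W_0$, divide the logits by $\sqrt{2h/\epsilon}$, which tends to infinity. The $K-1$ clamped logits then converge to independent standard Gaussians, and the remaining one converges to $0$. In the limit, the atom keeps its vertex with probability $2^{1-K}$ and otherwise moves to a uniformly chosen different vertex. Call this matrix $Q$.

Coordinates and interior atoms move by $o(1)$ in one step, and atoms are updated independently given $x$. Hence $\mu$ is invariant under applying $Q$ independently to all collapsed atoms while fixing everything else. The matrix $Q$ is positive and doubly stochastic. Iterating it shows that, on $\Omega_A$, the vertices are uniform and independent of each other and of all other variables.

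*The remaining variables.* Let $f\ge0$ be as in (15), depending on $c$ and on the atoms outside $A$. Put $\Theta=\prod_{a\in A}1_{G_a^c}$. Stationarity of $f\Theta$ and Lemma 6(1) give
$$\Big|\int(Pf-f)\,\Theta\,d\mu_h\Big|\le2\|f\|_\infty\sum_{a\in A}J_{G_a}=o(h).$$
By (15), $\int_{\Omega_A}\mathcal Lf\,d\mu\le0$. Since $\mathcal L$ is affine in $V$, averaging over the independent uniform vertices replaces $V$ by $V_A$. Lemma 1 for $V_A$ shows that $\mu$ restricted to $\Omega_A$ equals $w(A)\gamma_A$.

*The weights.* If $\kappa=\infty$, then eventually $\epsilon\ge h^4$. By (11) and Lemma 6(1), $\mu_h(W_a)\le C/\kappa_h\to0$, so $w=w^\infty$.

Let $\kappa<\infty$ and $T\subset[N]$, and put $H_a=\prod_{b\in T\setminus\{a\}}F_b$. By conditional independence, $P\prod_{a\in T}F_a=\prod_{a\in T}(F_a+\dot F_a)$. Stationarity gives
$$\sum_{a\in T}\int H_a\dot F_a\,d\mu_h=O\Big(\sum_{a\ne b}\int|\dot F_a\dot F_b|\,d\mu_h\Big).$$
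By Lemmas 4 and 5, $\dot F_b=o(1)$ off $Z_b$. So the right side is $o(h/L)$ by Lemma 6(1) and 6(2).

Multiply by $L/h$ and split each integral on the left over $G_a$, $M_a$ and $D_a$. On $G_a$ use Lemma 4(1) and (5). The part with $p^a_{\min}\le\delta$ contributes $O(\delta^{1/(2K)})$, by (7) and Lemma 6(1). On $M_a$ use Lemma 6(2), and on $D_a$ use Lemma 6(3). In the limit,
$$\sum_{a\in T}\Big[-\sum_{A\cap T=\emptyset}w(A)\,m_a(A)+\nu_K\kappa\sum_{A\cap T=\{a\}}w(A)\Big]=0 .$$
This says that the generator of (2), applied to the function $A\mapsto1_{\{A\cap T=\emptyset\}}$, has mean zero under $w$. By inclusion–exclusion, these functions span all functions of $A$. Hence $w$ is stationary for (2), and $w=w^\kappa$.

*Part 2.* Sufficiency is the case $\kappa=\infty$ of part 1.

For necessity, suppose first that $\epsilon/\epsilon_c$ is bounded along a subsequence. Part 1 then produces a limit with $\kappa<\infty$. It has $w^\kappa(\emptyset)<1$, so it differs from $\gamma$.

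Suppose instead that $\epsilon\ge\epsilon_0>0$ along a subsequence. Then $S\to0$, so $p'_{\min}\ge\epsilon_0/3$ with probability tending to one, uniformly in the state. Every limit of $\mu_h$ along this subsequence therefore vanishes on the open set $\{p_{\min}<\epsilon_0/3\}$, which has positive $\gamma$-measure. ∎
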